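\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The variance due to a training subsample:\\
short proofs by symmetry and double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A model-assisted estimator trained on a random part of a
probability sample varies with both the sample and the split.
Ria\~no (2026) separates these two contributions and evaluates the
second for tree-type predictors. We give short proofs of both variance
theorems. One symmetry argument yields the exact formulas for
stratified and for simple random training subsamples, and one double
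count yields the remainder bound with numerical constants. Neither
uses a hypergeometric moment or an expansion of a reciprocal. The
remainder clause is false as originally printed; we give
counterexamples and prove it with the corrections they require. We
also recover the order $H/n$ of the relative cost of a split with $H$
cells, together with its leading constant, without any simultaneous
control of the cell counts or the sample variances.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model-assisted estimator of a population total adds a weighted sum
of sample residuals to a sum of predictions \citep{sarndal1992}. When
the predictions come from a regression tree, it is closely related to
a poststratified estimator \citep{mcconville2019}. Training the
predictor on a random subsample brings in a further source of
variation. \citet{sanguiao2021} remove that variation by averaging,
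whereas \citet{riano2026} keeps a single split and computes its cost.

The latter paper has two theorems. Theorem~1 divides the variance
between the two phases for an arbitrary learner. Theorem~2, which
carries the substantive calculation, evaluates the second-phase
variance of a cell-mean rule. Its Corollary~3 then compares the sizes
of the two components. Our subject is the proof of these results, and
three lines of earlier work bear on it.

The first is conditioning on cell counts, the standard route to the
variance of a poststratified mean \citep{holt1979}. It leads to the
expected reciprocal of a positive count, a quantity approximated by
\citet{stephan1945} and \citet{hidiroglou1976}. \citet{riano2026}
takes this route: factorize the design given the counts, apply the
variance formula for simple random sampling, expand each reciprocal
about its mean, and estimate how the moments change when empty cells
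are excluded. The last step is the delicate one, because with many
cells the excluded event can have probability close to one.

The second is symmetry. Computing with membership indicators goes
back at least to \citet{cornfield1944}, and \citet{duan2021}
illustrates how symmetry and a fixed sum determine covariances. The
closest precedent for our exact calculation is \citet{miratrix2013},
who treat blocking and poststratification in experiments under a
common assumption of assignment symmetry, and observe that it
survives the exclusion of empty groups. Lemma~\ref{lem:symmetry}
below is a compact version of these known ideas.

The third is the comparison of configurations that differ by one
exchange, known as switching in combinatorics and used systematically
by \citet{stein1986}. We apply it directly to the subsamples that have
no empty cell, so that conditional and unconditional moments never
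need to be compared. The resulting identity,
Lemma~\ref{lem:exchange}, is the main simplification.

We prove Theorem~1 of \citet{riano2026}, and both exact formulas and
the probability bound of its Theorem~2, as stated there. For Theorem~1
the gain is modest: the result is a form of the law of total variance,
and we only dispense with the preparatory lemma and proposition. The
final clause of Theorem~2 cannot be proved as printed, because it is
false (Proposition~\ref{prop:counter}). It must refer to the
conditional variance, and its remainder needs one more term. Our
version has the same hypotheses, and gives the printed remainder
whenever the cells have comparable sizes or empty cells are
sufficiently rare. Finally, we sharpen Corollary~3 to an asymptotic
equivalence.

Section~\ref{sec:setup} fixes notation and
Section~\ref{sec:estimator} writes the estimator in a convenient form.
Section~\ref{sec:properties} states the results and
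Section~\ref{sec:discussion} comments on their scope. The Appendix
contains the two lemmas, followed by the proofs.

\section{Setup and two-phase notation}
\label{sec:setup}

\subsection{Population and designs}

Each unit $k$ of a population $U$ of size $N$ carries a fixed value
$y_k$ and known covariates $\mathbf{x}_k$. Put
$R=\max_U y_k-\min_U y_k$. A design $p$ selects a sample $s$ of size
$n$, with indicators $I_k$ and inclusion probabilities $\pi_k>0$, and
$\hat{Y}_\pi=\sum_{k\in s}y_k/\pi_k$. A second design
$q(\cdot\mid s)$ selects the training set $s_1\subset s$, of size
$n_1$, leaving $n_2=n-n_1$ units. Moments with subscript $p$ or $q$
refer to one phase, and $V$ without a subscript to both. We write
$\bar{y}_d$ and $S^2_{y,d}$ for the mean and variance of $y$ over a
set $d$, the latter with divisor $\#d-1$ and equal to zero if
$\#d=1$. SRSWOR stands for simple random sampling without replacement.

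\subsection{Prediction rules}

Let $\hat{m}_1$ be the rule fitted on $s_1$ and
$\bar{m}_s=E_q(\hat{m}_1\mid s)$. Any internal randomization of the
learner is counted as part of $q$, and predictions are assumed to have
finite second moments.

A \emph{cell-mean rule} uses a partition $U_1,\ldots,U_H$ of $U$
that is $s$-measurable, meaning that it may depend on $s$ but not
otherwise on $s_1$. Put $s_h=s\cap U_h$ and $s_{1h}=s_1\cap U_h$, and
let $N_h$, $n_h$, $n_{1h}$ be the sizes of $U_h$, $s_h$, $s_{1h}$.
On $U_h$ the rule predicts $\bar{y}_{s_{1h}}$, or $\bar{y}_{s_1}$ if
$n_{1h}=0$. We also use
\[
n_{2h}=n_h-n_{1h},\qquad n_{\min}=\min_h n_h,\qquad
D_h=N_h-\sum_{k\in s_h}\frac{1}{\pi_k},\qquad
\Omega_0=\{n_{1h}\geq 1\text{ for all }h\}.
\]

\section{The estimator}
\label{sec:estimator}

For a prediction rule $m$, define the linear functional
$W(m)=\sum_{k\in U}(1-I_k/\pi_k)\,m(\mathbf{x}_k)$. The model-assisted
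estimator built on $m$ is $\hat{Y}_\pi+W(m)$. The single-partition
estimator and its partition average are
\begin{equation}
\label{eq:estimators}
\hat{Y}_{TS}=\hat{Y}_\pi+W(\hat{m}_1),\qquad
\hat{Y}_{RB}=\hat{Y}_\pi+W(\bar{m}_s).
\end{equation}
\citet{riano2026} defines $\hat{Y}_{TS}$ by adding
$T_1=W(\hat{m}_1)-W(\hat{m})$ to the estimator
$\hat{Y}_\pi+W(\hat{m})$ built on the full-sample fit $\hat{m}$, which
is the same thing. Given $s$, the variables $\hat{Y}_{TS}$, $T_1$ and
$W(\hat{m}_1)$ differ by constants. For a cell-mean rule, summing
within cells gives
\begin{equation}
\label{eq:cells}
W(\hat{m}_1)=\sum_{h=1}^H D_h\,\bar{y}_{s_{1h}}
\qquad\text{on }\Omega_0 .
\end{equation}

\section{Design-based properties}
\label{sec:properties}

\subsection{Exact variance over both phases}

\begin{theorem}
\label{thm:decomp}
Put $V_1=V_p(\hat{Y}_{RB})$ and $V_2=V_q(T_1\mid s)$. Let
$\hat{Y}^{(B)}$ be the mean of $\hat{Y}_{TS}$ over $B\geq1$
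independent draws from $q(\cdot\mid s)$. For every learner and every
pair of designs,
\[
V(\hat{Y}^{(B)})=V_1+\frac{1}{B}\,E_p(V_2).
\]
In particular, $V(\hat{Y}_{TS})=V_1+E_p(V_2)$.
\end{theorem}

\subsection{Second-phase variance for cell-mean rules}

\begin{theorem}
\label{thm:trees}
Consider a cell-mean rule and a sample $s$ that meets every cell.

(i) If $q$ draws a fixed number $n_{1h}\geq1$ of units from each $s_h$
by independent SRSWOR, then
\begin{equation}
\label{eq:stratified}
V_2=\sum_{h=1}^H D_h^2
\Bigl(\frac{1}{n_{1h}}-\frac{1}{n_h}\Bigr)S^2_{y,s_h}.
\end{equation}

(ii) Let $q$ be $\mathrm{SRSWOR}(n_1)$ from $s$, with $H\leq n_1<n$
and $f_1=n_1/n$. Then
\begin{equation}
\label{eq:global}
V_q(T_1\mid s,\Omega_0)=\sum_{h=1}^H D_h^2
\Bigl\{E_q\Bigl(\frac{1}{n_{1h}}\Bigm| s,\Omega_0\Bigr)
-\frac{1}{n_h}\Bigr\}S^2_{y,s_h},
\end{equation}
and $\Pr(\Omega_0^c\mid s)\leq H(1-f_1)^{n_{\min}}$. If
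$f_1n_{\min}\geq2$, then
\begin{equation}
\label{eq:approx}
V_q(T_1\mid s,\Omega_0)=\frac{1-f_1}{f_1}\sum_{h=1}^H
D_h^2\,\frac{S^2_{y,s_h}}{n_h}\,(1+r_h),
\end{equation}
where, with $\omega=\Pr(\Omega_0^c\mid s)/\Pr(\Omega_0\mid s)$,
\begin{equation}
\label{eq:remainder}
-\frac{1}{f_1n_h}\;\leq\; r_h\;\leq\;\frac{12}{f_1n_h}
+\min\Bigl\{\frac{6H}{n_1},\,2\omega\Bigr\}.
\end{equation}

(iii) Under the design in (ii),
$|V_2-V_q(T_1\mid s,\Omega_0)|
\leq R^2\bigl(\sum_h|D_h|\bigr)^2\Pr(\Omega_0^c\mid s)$.
\end{theorem}

Since $H\leq n/n_{\min}$, the bound \eqref{eq:remainder} always gives
$|r_h|\leq18/(f_1n_{\min})$.\footnote{If $n_1=\lceil fn\rceil$ for a
target fraction $f$, the ratio of $(1-f_1)/f_1$ to $(1-f)/f$ is within
$1/\{(1-f)n_1\}$ of one. Writing \eqref{eq:approx} with $f$ therefore
changes $r_h$ by $O(1/n_1)$ for fixed $f$.} The statement in
\citet{riano2026} has $V_2$ on the left of \eqref{eq:approx}, and
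asserts
\begin{equation}
\label{eq:printed}
|r_h|\leq C_2/(f_1n_h)
\end{equation}
for an absolute constant $C_2$. Our bound yields \eqref{eq:printed}
with $C_2=12+6c$ when $n_h\leq cn/H$, and with $C_2=12+2c$ when
$n\omega\leq c$. The original proof absorbs the quantity $n\omega$
into a constant. In general, neither of our two changes can be
omitted.

\begin{proposition}
\label{prop:counter}
Already for $f_1=1/2$ and $n_{\min}=4$:
(a) one can have $V_2>0$ while every $S^2_{y,s_h}$ is zero, so $V_2$
cannot replace the left side of \eqref{eq:approx};
(b) no absolute constant $C_2$ makes \eqref{eq:approx} and
\eqref{eq:printed} hold for all samples and partitions.
\end{proposition}

\subsection{Relative cost of the partition}

Write $P_h=N_h/N$, $S_h^2=S^2_{y,U_h}$ and
$\bar{S}^2=H^{-1}\sum_hS_h^2$. Limits are taken along a sequence of
populations, and $\sim$ means that the ratio tends to one.

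\begin{corollary}
\label{cor:cost}
Let $p$ be $\mathrm{SRSWOR}(n)$ with $n/N\to\kappa<1$. Take a
nonrandom partition with $H\geq2$, $n/H\to\infty$, $\bar{S}^2>0$ and
$c_3/H\leq P_h\leq c_4/H$ for positive constants $c_3,c_4$. Let $q$
be stratified by cell, with $n_{1h}=\lceil f_1n_h\rceil$ for a fixed
$f_1\in(0,1)$. Assume that either (a) every possible sample meets
every cell, or (b) $R^2=O(\bar{S}^2)$. Then
\begin{equation}
\label{eq:cost}
\frac{E_p(V_2)}{V_1}\sim\frac{1-f_1}{f_1}\cdot\frac1n\cdot
\frac{\sum_h(1-P_h)S_h^2}{\sum_hP_hS_h^2},
\end{equation}
and the last factor lies between $c_3H/(2c_4)$ and $H/c_3$.
\end{corollary}

This gives the order $\{(1-f_1)/f_1\}(H/n)$ of Corollary~3 in
\citet{riano2026}, without assuming that the $S_h^2$ are comparable.
The hypothesis $n_h\geq c_3n/H$ made there, read literally, implies
(a). The accompanying proof instead lets the counts vary freely, with
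$y$ bounded and $\bar{S}^2$ treated as a constant, which is covered by
(b). That proof uses $H\exp(-Cn/H)\to0$, a stronger requirement than
$n/H\to\infty$; ours does not. The restriction $H\geq2$ is necessary,
since $V_2=0$ for a single cell.

\section{Discussion}
\label{sec:discussion}

The exact formulas use only the fact that the training design treats
the units of a cell alike. Thus \eqref{eq:global} holds for every such
design with $\Pr(\Omega_0\mid s)>0$, including Bernoulli subsampling
and designs that reject splits with small cells. The extra term in
\eqref{eq:remainder} has a concrete cause. Requiring many small cells
to be occupied draws training units away from a large cell, and this
lowers its training fraction however large it is.

When the cells themselves are refitted on $s_1$, the symmetry is lost.
Theorem~\ref{thm:decomp} still holds, but our arguments do not
determine the order of $E_p(V_2)$ in that case.

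\appendix
\section{Proofs}

\subsection{Preliminaries: symmetry within cells and exchange between cells}

\begin{lemma}
\label{lem:symmetry}
Let $F_1,\ldots,F_H$ be disjoint finite sets, and let $d$ be a random
subset of their union for which every $d_h=d\cap F_h$ is nonempty.
Suppose that permuting the units within any $F_h$ preserves the law of
$d$. Then the means $\bar{y}_{d_h}$ are uncorrelated, and
\[
E(\bar{y}_{d_h})=\bar{y}_{F_h},\qquad
V(\bar{y}_{d_h})=\Bigl\{E\Bigl(\frac{1}{\#d_h}\Bigr)
-\frac{1}{\#F_h}\Bigr\}S^2_{y,F_h}.
\]
\end{lemma}

\begin{proof}
Centre $y$ so that it sums to zero on each $F_h$, and write
$\bar{y}_{d_h}=\sum_{k\in F_h}w_ky_k$ with
$w_k=\mathbf{1}(k\in d)/\#d_h$. By symmetry $E(\bar{y}_{d_h})$ and,
for $g\neq h$, $E(\bar{y}_{d_h}\bar{y}_{d_g})$ are multiples of
$\sum_{F_h}y_k=0$. Let $M=\#F_h\geq2$, the case $M=1$ being trivial.
Put $\alpha=E(w_k^2)$ and $\beta=E(w_kw_\ell)$ for distinct
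$k,\ell\in F_h$, so that
$E(\bar{y}_{d_h}^2)=(\alpha-\beta)(M-1)S^2_{y,F_h}$. The identities
$\sum_{F_h}w_k^2=1/\#d_h$ and $(\sum_{F_h}w_k)^2=1$ give
\[
M\alpha=E(1/\#d_h),\qquad \alpha+(M-1)\beta=1/M .
\]
Subtracting the second equation from the first finishes the proof.
\end{proof}

For the next lemma fix $s$ and a cell $h$, let $q$ be as in
Theorem~\ref{thm:trees}(ii), and write
$E_0=E_q(\cdot\mid s,\Omega_0)$. Let $L$ count the cells other than
$h$ that contain exactly one training unit. Define
\begin{equation}
\label{eq:defs}
\rho=\frac{n_{2h}}{n_{1h}},\qquad
1+r_h=\frac{n_1}{n_2}E_0(\rho),\qquad
u=E_0\Bigl(\frac{1}{n_{1h}}\Bigr),\qquad
b=\frac{E_0(\rho L)}{n_2}.
\end{equation}

\begin{lemma}
\label{lem:exchange}
We have $-u\leq r_h-b\leq2u$ and $0\leq b\leq2\omega$.
\end{lemma}

\begin{proof}
A \emph{move} starts from a subsample in $\Omega_0$ and replaces a
training unit outside cell $h$ by a non-training unit of $s_h$. Give
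it weight $1/n_{1h}$, evaluated at the start. The weight leaving a
subsample is $(n_1-n_{1h})\rho=n_1\rho-n_{2h}$, of which $\rho L$
lands outside $\Omega_0$.

Put $\psi(x)=x/(x-1)$ for $x\geq2$ and $\psi(x)=0$ otherwise. A
subsample in $\Omega_0$ with $n_{1h}\geq2$ is reached by
$n_{1h}(n_2-n_{2h})$ moves, each of weight $1/(n_{1h}-1)$, and one
with $n_{1h}=1$ is not reached. The weight arriving is therefore
$(n_2-n_{2h})\psi(n_{1h})$. All subsamples are equally likely, so
counting the weight that stays in $\Omega_0$ in both ways gives
\[
E_0(n_1\rho-n_{2h}-\rho L)=E_0\{(n_2-n_{2h})\psi(n_{1h})\}.
\]
By \eqref{eq:defs}, this says
\[
r_h-b=E_0\bigl[(1-n_{2h}/n_2)\{\psi(n_{1h})-1\}\bigr].
\]
The first claim follows from $-1/x\leq\psi(x)-1\leq2/x$ for integers
$x\geq1$. By the same count, a subsample outside $\Omega_0$ receives
weight at most $n_2\psi(n_{1h})\leq2n_2$. Hence
$E_0(\rho L)\leq2n_2\omega$.
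\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomp}}

By \eqref{eq:estimators},
$\hat{Y}^{(B)}=\hat{Y}_{RB}+B^{-1}\sum_{j=1}^B
W(\hat{m}_1^{(j)}-\bar{m}_s)$, where $\hat{m}_1^{(j)}$ is the $j$th
fit. Given $s$, the first term is constant and the $B$ summands are
independent, with mean zero and variance $V_2$. All $B+1$ terms are
thus uncorrelated, and their variances add. \qed

\subsection{Proof of Theorem~\ref{thm:trees}}

\emph{Exact formulas.} The stratified design, and the global design
conditioned on $\Omega_0$, are both invariant under permutations
within each $s_h$. Lemma~\ref{lem:symmetry} applied to
\eqref{eq:cells} gives \eqref{eq:stratified} and \eqref{eq:global}.

\emph{Empty cells.} Inspect the units of $s_h$ in turn. As long as
none has been found in $s_1$, the next belongs to $s_1$ with
probability at least $f_1$. Thus
$\Pr(n_{1h}=0\mid s)\leq(1-f_1)^{n_h}$, and we sum over $h$.

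\emph{Remainder.} Since $1/n_{1h}-1/n_h=\rho/n_h$, the definition of
$r_h$ in \eqref{eq:defs} turns \eqref{eq:global} into
\eqref{eq:approx}, and also gives
\[
u=\frac{1+(1-f_1)r_h}{f_1n_h}.
\]
From $L\leq H$ we get $b\leq(1+r_h)H/n_1$, and $f_1n_{\min}\geq2$
implies $H/n_1\leq1/2$. As $u\leq1$, Lemma~\ref{lem:exchange} yields
$r_h\leq2+(1+r_h)/2$, that is, $r_h\leq5$. Hence $u\leq6/(f_1n_h)$ and
$b\leq\min\{6H/n_1,2\omega\}$, and $r_h\leq2u+b$ gives the upper
bound in \eqref{eq:remainder}. If $r_h<0$, then
$r_h\geq-u\geq-1/(f_1n_h)$.

\emph{Part (iii).} Given $s$, the variable $T_1$ ranges over an
interval of length at most $R\sum_h|D_h|$. Write
$V_2=\frac12E_q\{(T_1-T_1')^2\mid s\}$ with $T_1'$ an independent
copy. Conditioning both draws on $\Omega_0$ discards probability at
most $2\Pr(\Omega_0^c\mid s)$, which gives the bound. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

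In both examples take $p=\mathrm{SRSWOR}(n)$, so that $D_h\neq0$
whenever $N_h/N\neq n_h/n$.

\emph{(a)} Take two cells with four sampled units each, and $n_1=4$.
Let $y=0$ on one cell and $y=1$ on the other, cell $h$, with
$D_h\neq0$. Both cell variances vanish. However, $W(\hat{m}_1)$ equals
$D_h$ on $\Omega_0$ and equals $0$ when $s_1$ consists of the four
zeros. So $V_2>0$.

\emph{(b)} Take a cell $h$ with $n_h=12K$, a further $K$ cells with
four sampled units each, and $n_1=8K$. Let $y$ be constant on the
small cells and $D_h^2S^2_{y,s_h}>0$. Then \eqref{eq:approx} forces
$r_h$ to have the value in \eqref{eq:defs}. On $\Omega_0$ we have
$4K\leq n_{1h}\leq7K$, so $\rho\geq1/2$ and $u\leq1/(4K)$.

Given $\Omega_0$ and the training counts in all small cells but one,
the count $j\in\{1,2,3,4\}$ in that cell has probability proportional
to $\binom4j\binom{12K}{t-j}$, where $t$ is the number of training
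units remaining. Because $t-j\leq7K$, raising $j$ by one at most
doubles the second factor. So $j=1$ has probability at least
$4/(4+12+16+8)=1/10$. It follows that $E_0(L)\geq K/10$, and
Lemma~\ref{lem:exchange} gives
\[
r_h\geq b-u\geq\frac1{160}-\frac1{4K}.
\]
Since $f_1n_h=6K$, this contradicts \eqref{eq:printed} for large $K$.
\qed

\subsection{Proof of Corollary~\ref{cor:cost}}

Let $\tilde{Y}$ be the variant of $\hat{Y}_{TS}$ that predicts the
true mean $\bar{y}_{U_h}$ on cells missed by $s$, and let
$\tilde{V}_1,\tilde{V}_2$ be its variance components. Under (a) the
two estimators coincide, and only the first two steps are needed.

\emph{Step 1: reduction to one count at a time.} We have
\[
\tilde{Y}=\sum_{h:\,n_h>0}
\{N_h\bar{y}_{s_h}+D_h(\bar{y}_{s_{1h}}-\bar{y}_{s_h})\}
+\sum_{h:\,n_h=0}N_h\bar{y}_{U_h},
\]
where $D_h=(N/n)(\mu_h-n_h)$ and $\mu_h=nP_h$. Put
$\gamma(x)=1/\lceil f_1x\rceil-1/x$ and $\gamma(0)=0$. Given all the
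$n_h$, Lemma~\ref{lem:symmetry} applies to $s$ on the occupied cells,
and the conditional mean of $\tilde{Y}$ is the population total.
Moreover, $S^2_{y,s_h}$ has conditional mean $S_h^2$ when $n_h\geq2$,
because it is the average of $(y_k-y_\ell)^2/2$ over sampled pairs.
With \eqref{eq:stratified} and $\gamma(1)=0$, we obtain exactly
\begin{align*}
\tilde{V}_1&=\sum_hN_h^2S_h^2\,
E_p\Bigl(\frac1{n_h}-\frac1{N_h};\ n_h>0\Bigr),\\
E_p(\tilde{V}_2)&=\frac{N^2}{n^2}\sum_hS_h^2\,
E_p\{(n_h-\mu_h)^2\gamma(n_h)\}.
\end{align*}

\emph{Step 2: evaluation.} All estimates are uniform in $h$, and
$\mu_h\geq\mu:=c_3n/H\to\infty$. A continuous convex function of a
sample sum has no larger expectation without replacement than with
replacement \citep[Theorem~4]{hoeffding1963}. Comparison with the
binomial thus gives $E_p(n_h-\mu_h)^6=O(\mu_h^3)$. Consequently the
event $|n_h-\mu_h|>\mu_h^{7/8}$ has probability $o(1/\mu_h)$ and
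contributes $o(1)$ to $E_p(n_h-\mu_h)^2$. Outside it,
$1/n_h\sim1/\mu_h$ and $\gamma(n_h)\sim(1-f_1)/(f_1\mu_h)$. On it we
use $0\leq\gamma\leq1$ and $0\leq1/n_h-1/N_h\leq1$ for $n_h>0$. Since
$V_p(n_h)\sim(1-\kappa)\mu_h(1-P_h)$ and
$1-P_h\geq c_3(H-1)/H\geq c_3/2$,
\[
\tilde{V}_1\sim(1-\kappa)\frac{N^2}{n}\sum_hP_hS_h^2,\qquad
E_p(\tilde{V}_2)\sim(1-\kappa)\,\frac{1-f_1}{f_1}\,\frac{N^2}{n^2}
\sum_h(1-P_h)S_h^2 .
\]
Dividing gives \eqref{eq:cost} for $\tilde{Y}$. The bounds on its last
factor follow from those on $P_h$ and $1-P_h$.

\emph{Step 3: unsampled cells, under (b).} Put
$Q=\hat{Y}_{TS}-\tilde{Y}
=\sum_{h:\,n_h=0}N_h(\bar{y}_{s_1}-\bar{y}_{U_h})$. The square root of
either variance component is a seminorm, so it suffices to show that
both components of $Q$ are negligible against those of $\tilde{Y}$.
Let $N_0=\sum_{h:\,n_h=0}N_h$. As
$\Pr(n_h=0)\leq(1-n/N)^{N_h}\leq e^{-\mu}$, we have
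$E_p(N_0)\leq Ne^{-\mu}$ and $E_p(N_0^2)\leq N^2e^{-\mu}$.
Lemma~\ref{lem:symmetry} gives
$V_q(\bar{y}_{s_1}\mid s)\leq R^2/n_1\leq R^2/(f_1n)$, whence
\[
E_pV_q(Q\mid s)=O(R^2N^2e^{-\mu}/n)=o(N^2H\bar{S}^2/n^2).
\]

For the first phase, form $s'$ by exchanging a uniformly chosen unit
of $s$ for a uniformly chosen unit of $U\setminus s$. This
Bernoulli--Laplace chain has spectral gap $N/\{n(N-n)\}$
\citep{diaconis1987}, so every function $G$ satisfies
\[
V_p\{G(s)\}\leq\tfrac n2\,E\{G(s)-G(s')\}^2 .
\]
Take $G(s)=E_q(Q\mid s)=\sum_{h:\,n_h=0}N_h(\tau-\bar{y}_{U_h})$,
where $\tau=\sum n_{1h}\bar{y}_{s_h}/\sum n_{1h}$, with sums over the
occupied cells. Translate $y$ into $[0,R]$. Adding or deleting one
unit changes the numerator of $\tau$ by at most $2R$ and the
denominator by at most $1$, so an exchange changes $\tau$ by $O(R/n)$.
The set of unsampled cells changes only if the incoming unit lies in a
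cell missed by $s$, or the outgoing unit in a cell missed by $s'$.
This has probability at most $2E_p(N_0)/(N-n)=O(e^{-\mu})$ and affects
at most two cells, each of size $O(N/H)$. Therefore
\[
V_p\{G(s)\}=O\bigl\{nR^2N^2e^{-\mu}(n^{-2}+H^{-2})\bigr\}
=o(N^2\bar{S}^2/n),
\]
because $(n/H)^2e^{-\mu}\to0$. \qed

\end{document}
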